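# On the Least Cost of Long-Distance Travel for a Rolling Ball Robot Actuated by Internal Point Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control problem of Putkaradze and Rogers for a ball driven by point masses on internal rails is studied for rest-to-rest maneuvers over a long distance $D$. The performance index consists of the duration and the integral of the squared controls. The rails are smooth with bounded derivatives, and there is no external force. Every ball incurs a cost of order at least $\sqrt{\log D}$. A ball with eighteen arbitrarily light masses on circular rails attains this order by an exponential Fermi acceleration, whereas every rolling disk incurs at least $D^{1/2-o(1)}$. If the body frame accelerations of the masses are penalized instead, the best possible order is $\log D$, and the same ball attains it with positive normal force. These logarithmic rates belong to the ideal rolling model. Under a Coulomb friction bound, the least value of the original index for that ball has order $\sqrt D$, so all its sufficiently long optimal maneuvers in the ideal model violate the bound.

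***Keywords:*** optimal control, rolling ball robots, lower bounds, Fermi acceleration

## 1 Introduction

### 1.1 Motivation and Methodology

A spherical robot that patrols a field must start, cover some distance, and stop, using only the motion of parts sealed inside its shell. Putkaradze and Rogers [1] posed this task as an optimal control problem for a ball carrying point masses on rails of any shape. Their performance index can charge for the duration of the maneuver and for the accelerations of the rail parameters. Suppose that these are the only charges and that the destination is far away. How small can the optimal cost be, if the rails are designed as well as possible?

Spinning up a rotor at a steady rate covers the distance $D$ at a cost of order $\sqrt D$. This paper shows that the exponent $1/2$ cannot be improved for the rolling disk, which serves in [1] as the simpler model. For the ball, the answer is $\sqrt{\log D}$.

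The lower bounds follow from an adiabatic invariant for the disk and an energy inequality for the ball. Most of the work goes into the matching example. That ball spins about a tilted symmetry axis while its masses change its axial moment of inertia and the height of its center of mass. Each cycle of the masses restores the tilt and multiplies the speed by an essentially fixed factor. The index does not charge for uniform circulation, so order $T^2$ cycles can be completed in time $T$ at a cost of order $T$.

### 1.2 Background

The equations of motion are derived in [2] and the contact force in [3]. Reference [1] obtains necessary conditions for optimality, which [4] solves numerically for circular rails. These papers do not estimate how the optimal cost depends on the distance. A remark in [1] warns that solutions need not have positive normal force, and bounds on the contact force are left there for future work. Controllability by rotors and sliders is studied in [5, 6], and optimal control by rotors in [7]. The method of prescribing the shell's motion and solving for the rotor momenta, used below to start and stop the ball, appears in [6].

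Unbounded speedup under periodic forcing is called Fermi acceleration. For the Chaplygin sleigh it is investigated in [8, 9]. Reference [9] proves that a periodically driven rotor makes the speed grow like $t^{1/3}$, and raises the question of speedup for spherical robots. It also stresses the two distinctions that matter below: Hamiltonian versus nonholonomic dynamics, and bounded versus unbounded reaction forces. Speedup of an unbalanced ball by rotors is reported in [10]. Rotors leave the mass distribution unchanged, so they lack the term in the energy balance that produces exponential growth here. Exponential acceleration is known in time-dependent billiards [11, 12], where it arises from a failure of ergodicity.

The axisymmetric ball with fixed internal structure goes back to Routh and Chaplygin [13]. The argument for the disk adapts the classical construction of higher-order adiabatic invariants [14] to square-integrable controls. The author knows of no earlier proof of exponential acceleration for a ball driven by internal masses, and of no earlier determination of the optimal orders below.

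### 1.3 Contributions and Outline

The results concern rest-to-rest maneuvers with free final time, without tracking, velocity, or obstacle penalties, as $D\to\infty$. They are summarized below up to constant factors.

| System and quantity penalized along with time | Lower bound for every design | Attained by an example |
|---|---|---|
| Disk, rail parameter accelerations | $D^{1/2-o(1)}$ | $\sqrt D$ |
| Ball, rail parameter accelerations | $\sqrt{\log D}$ | $\sqrt{\log D}$ |
| Ball, body frame accelerations | $\log D$ | $\log D$, with positive normal force |
| Ball with a friction bound, rail parameter accelerations | $\sqrt D$ | $\sqrt D$ |

A single ball attains the last three rows. The last row is elementary and is included for comparison.

Section 2 recalls the dynamics. Section 3 proves the lower bounds. Section 4 constructs the ball and examines the validity of its optimal maneuvers. Section 5 discusses what remains open, and Appendix A contains the supporting calculations.

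## 2 Uncontrolled Equations of Motion

### 2.1 Equations for the Rolling Ball

**Notation and assumptions.** The notation follows [1]. The shell, including any static internal structure, has radius $r$ and mass $m_0$. Its central inertia tensor $\mathbb I=\operatorname{diag}(d_1,d_2,d_3)$ in the body axes $\mathbf E_1,\mathbf E_2,\mathbf E_3$ is positive definite. Gravity is $-g\mathbf e_3$ with $g>0$, and there is no additional external force. The orientation is $\Lambda\in SO(3)$, the body angular velocity is $\boldsymbol\Omega$, and $\boldsymbol\Gamma=\Lambda^{-1}\mathbf e_3$. The geometric center (GC) has horizontal position $\boldsymbol z$ and velocity $\mathbf v=(\dot{\boldsymbol z},0)$.

Measured from the GC in body axes, the shell's center of mass is at the constant point $\boldsymbol\zeta_0$, and the point mass $m_i$ is at $\boldsymbol\zeta_i(\theta_i)$ for $1\le i\le n$. Put $\mathbf s_i=r\boldsymbol\Gamma+\boldsymbol\zeta_i$ and $M=\sum_{i=0}^n m_i$. The control is $\ddot{\boldsymbol\theta}$.

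Each rail $\boldsymbol\zeta_i:\mathbb R\to\mathbb R^3$ is assumed to be smooth and bounded, with bounded derivatives of every order. This covers smooth periodic rails and, after extension, smooth rails on compact intervals.

**Equations of motion.** By [1, 2],

$$
\begin{gathered}
\mathbb I\dot{\boldsymbol\Omega}+\boldsymbol\Omega\times\mathbb I\boldsymbol\Omega+\sum_{i=0}^n m_i\mathbf s_i\times\left\{\dot{\boldsymbol\Omega}\times\mathbf s_i+g\boldsymbol\Gamma+\boldsymbol\Omega\times(\boldsymbol\Omega\times\boldsymbol\zeta_i+2\dot{\boldsymbol\zeta}_i)+\ddot{\boldsymbol\zeta}_i\right\}=\mathbf 0,\\
\dot\Lambda=\Lambda\widehat{\boldsymbol\Omega},\qquad \mathbf v=\Lambda\boldsymbol\Omega\times r\mathbf e_3 ,
\end{gathered}\tag{2.1}
$$

where $\widehat{\mathbf a}\,\mathbf b=\mathbf a\times\mathbf b$.

**Momentum form.** Define the first moment about the GC, the inertia tensor about the GC, and the relative angular momentum by

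$$
\mathbf c=\Lambda\sum_{i=0}^n m_i\boldsymbol\zeta_i,\qquad \mathbb I_G=\mathbb I-\sum_{i=0}^n m_i\widehat{\boldsymbol\zeta_i}^{\,2},\qquad \mathbf h=\sum_{i=1}^n m_i\boldsymbol\zeta_i\times\dot{\boldsymbol\zeta}_i .
$$

The spatial angular momentum about the contact point is

$$
\mathbf K=\Lambda(\mathbb I_G\boldsymbol\Omega+\mathbf h)+\mathbf c\times\mathbf v+r\mathbf e_3\times(M\mathbf v+\dot{\mathbf c}).\tag{2.2}
$$

As shown in Appendix A.2, the first equation in (2.1) is equivalent to

$$
\dot{\mathbf K}=\dot{\mathbf c}\times\mathbf v-g\,\mathbf c\times\mathbf e_3 .\tag{2.3}
$$

**Contact force.** The surface exerts the force $M\dot{\mathbf v}+\ddot{\mathbf c}+Mg\mathbf e_3$. Its vertical component is $N=Mg+\ddot{\mathbf c}\cdot\mathbf e_3$, and the magnitude of its horizontal part is denoted by $f_{\rm s}$. On a surface with friction coefficient $\mu_{\rm s}$, rolling requires $N>0$ and

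$$
f_{\rm s}\le\mu_{\rm s}N,\tag{2.4}
$$

see [3]. The problem of [1] imposes neither condition. They are imposed below only where stated.

### 2.2 Equation for the Rolling Disk

The disk is the planar case in which $\boldsymbol\zeta_0$ and all rails lie in the $\mathbf E_1$-$\mathbf E_3$ plane, which coincides with the $\mathbf e_1$-$\mathbf e_3$ plane. If $\phi$ is the angle from $\mathbf e_1$ to $\mathbf E_1$, then

$$
\dot z=-r\dot\phi,\qquad s_{i,1}=r\sin\phi+\zeta_{i,1},\qquad s_{i,3}=r\cos\phi+\zeta_{i,3}.
$$

The rolling constraint is now holonomic. Write $\boldsymbol\nu=\dot{\boldsymbol\theta}$. Up to terms independent of $\phi$ and $\dot\phi$, the Lagrangian is $\frac12I\dot\phi^2+\dot\phi\,\mathbf B\cdot\boldsymbol\nu-V$, where

$$
I=d_2+\sum_{i=0}^n m_i|\mathbf s_i|^2,\qquad B_i=m_i(s_{i,1}\zeta_{i,3}'-s_{i,3}\zeta_{i,1}'),\qquad V=g\sum_{i=0}^n m_i\boldsymbol\zeta_i\cdot\boldsymbol\Gamma .
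$$

With $p=I\dot\phi+\mathbf B\cdot\boldsymbol\nu$, the equation of motion in [1, Subsection 2.2] becomes

$$
\dot\phi=H_p,\qquad \dot p=-H_\phi-V_\phi,\qquad H(\phi,p,\boldsymbol\theta,\boldsymbol\nu)=\frac{(p-\mathbf B\cdot\boldsymbol\nu)^2}{2I}.\tag{2.5}
$$

## 3 Lower Bounds for the Performance Index

**Maneuvers.** A *rest state* has $\boldsymbol\Omega=\mathbf 0$, $\dot{\boldsymbol\theta}=\mathbf 0$, and $\mathbf c\times\mathbf e_3=\mathbf 0$. These are the conditions used in [1] to start and stop at rest. A *maneuver* is a solution of the equations of motion on some interval $[0,T]$, with $\ddot{\boldsymbol\theta}\in L^2$, that joins two rest states. Its *length* is $D=|\boldsymbol z(T)-\boldsymbol z(0)|$.

**Performance indexes.** For fixed weights $\delta>0$ and $\gamma_i>0$, let

$$
J=\delta T+\sum_{i=1}^n\frac{\gamma_i}{2}\int_0^T\ddot\theta_i^2\,\mathrm dt,\qquad
J_{\rm acc}=\delta T+\sum_{i=1}^n\frac{\gamma_i}{2}\int_0^T|\ddot{\boldsymbol\zeta}_i|^2\,\mathrm dt .\tag{3.1}
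$$

The first is the index of [1] with only the time and control terms retained. The second is the alternative mentioned in [1, Subsection 3.2], where it is set aside because it complicates the controlled equations.

The notation $X\lesssim Y$ means that $X$ is at most a constant multiple of $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The constants may depend on the robot, on $g$, and on the weights, but never on the maneuver. Since $\dot{\boldsymbol\theta}(0)=\mathbf 0$, the Cauchy–Schwarz inequality gives

$$
T+\int_0^T|\ddot{\boldsymbol\theta}|\,\mathrm dt+\max_{[0,T]}|\dot{\boldsymbol\theta}|\lesssim J .\tag{3.2}
$$

### 3.1 Lower Bound for the Rolling Disk

**Theorem 3.1.** *Fix a rolling disk as in Section 2 and an integer $k\ge2$. Every maneuver of sufficiently large length $D$ satisfies*

$$
J\gtrsim D^{\frac12-\frac1{2k}},
$$

*with constants that may depend on $k$. There is a disk with maneuvers of every large length for which $J\lesssim\sqrt D$.*

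*Proof.* Appendix A.1 constructs a smooth function $P(\phi,\boldsymbol\theta,\boldsymbol\nu,\eta)$ and a positive function $P_0(\phi,\boldsymbol\theta)\asymp1$ such that, for $|\boldsymbol\nu|<|\eta|$,

$$
\begin{gathered}
P=\eta P_0+O(|\boldsymbol\nu|),\qquad P_\eta=P_0+O(|\boldsymbol\nu|^2/\eta^2),\qquad P_{\boldsymbol\nu}=O(1),\\
\mathcal R\equiv H_\phi+H_pP_\phi+\boldsymbol\nu\cdot P_{\boldsymbol\theta}=O\left(|\boldsymbol\nu|^{k+1}|\eta|^{1-k}\right).
\end{gathered}\tag{3.3}
$$

Here the derivatives of $H$ are evaluated at $p=P$.

When $|p|$ exceeds a sufficiently large multiple of $|\boldsymbol\nu|$, the equation $p=P$ defines $\eta$ smoothly, with $|\eta|\asymp|p|$ and $P_\eta\asymp1$. Differentiating $p=P$ along a solution of (2.5) gives

$$
P_\eta\dot\eta=-\mathcal R-V_\phi-P_{\boldsymbol\nu}\cdot\ddot{\boldsymbol\theta}.\tag{3.4}
$$

Let $\bar J$ be the maximum of $J$ and a large constant, and put $p_*=\bar J^{(k+1)/(k-1)}$. By (3.2), $|\boldsymbol\nu|\lesssim\bar J$. Wherever $|p|\ge p_*$, the variable $\eta$ is therefore defined and $|\mathcal R|\lesssim1$. By (3.2) and (3.4), $\eta$ changes by $O(\bar J)$ on any interval where $|p|\ge p_*$.

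Since $p(0)=0$, each maximal such interval begins with $|p|=p_*$. Thus $|p|\lesssim p_*$ and $|\dot\phi|\lesssim p_*$ throughout the maneuver, and

$$
D\lesssim Tp_*\lesssim\bar J^{2k/(k-1)}.
$$

This proves the lower bound.

For the example, take $\boldsymbol\zeta_0=\mathbf 0$ and two equal masses that remain antipodal on a circle centered at the GC. Along such motions $I$ is constant, $V=0$, and $\mathbf B\cdot\boldsymbol\nu$ is a nonzero constant multiple of $\dot\theta_1$. Hence $p=0$ and $\dot z$ is proportional to $\dot\theta_1$.

Fix, for the rest of the paper, a smooth nondecreasing function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. The motion $z=D\chi(t/T)$ with $T=\sqrt D$ has bounded controls, so $J\lesssim\sqrt D$. ∎

### 3.2 Lower Bounds for the Rolling Ball

**Theorem 3.2.** *Fix a rolling ball as in Section 2. Every maneuver of sufficiently large length $D$ satisfies*

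$$
J\gtrsim\sqrt{\log D}\qquad\text{and}\qquad J_{\rm acc}\gtrsim\log D .
$$

*Every maneuver that obeys (2.4) satisfies $D\le\frac12\mu_{\rm s}gT^2$.*

*Proof.* Let

$$
E=\tfrac12\boldsymbol\Omega\cdot\mathbb I\boldsymbol\Omega+\tfrac12\sum_{i=0}^n m_i|\boldsymbol\Omega\times\mathbf s_i|^2\asymp|\boldsymbol\Omega|^2 .
$$

The terms of $\dot E$ that are cubic in $\boldsymbol\Omega$ cancel, and Appendix A.2 gives

$$
\dot E=-\sum_{i=0}^n m_i(\boldsymbol\Omega\times\mathbf s_i)\cdot\left(g\boldsymbol\Gamma+\boldsymbol\Omega\times\dot{\boldsymbol\zeta}_i+\ddot{\boldsymbol\zeta}_i\right).\tag{3.5}
$$

Gronwall's inequality, applied to $\sqrt{1+E}$, yields

$$
\frac{D}{rT}\le\max_{[0,T]}|\boldsymbol\Omega|\lesssim\left(1+T+\sum_i\int_0^T|\ddot{\boldsymbol\zeta}_i|\,\mathrm dt\right)\exp\left(c_1\sum_i\int_0^T|\dot{\boldsymbol\zeta}_i|\,\mathrm dt\right)\tag{3.6}
$$

for a constant $c_1$. By (3.2), $\int|\dot{\boldsymbol\zeta}_i|\lesssim J^2$ and $\int|\ddot{\boldsymbol\zeta}_i|\lesssim J+J^3$. Hence $\log D\lesssim1+J^2$.

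For the second index, $T+\int|\ddot{\boldsymbol\zeta}_i|\lesssim J_{\rm acc}$. The masses are at rest at both ends, so

$$
\int_0^T|\dot{\boldsymbol\zeta}_i|^2\,\mathrm dt=-\int_0^T\boldsymbol\zeta_i\cdot\ddot{\boldsymbol\zeta}_i\,\mathrm dt\lesssim J_{\rm acc}.
$$

By the Cauchy–Schwarz inequality, $\int|\dot{\boldsymbol\zeta}_i|\lesssim J_{\rm acc}$. Now (3.6) gives $\log D\lesssim1+J_{\rm acc}$.

Finally, $\int_0^TN\,\mathrm dt=MgT$ because $\dot{\mathbf c}$ vanishes at both ends. Under (2.4), the horizontal velocity of the total center of mass thus has total variation at most $\mu_{\rm s}gT$. It vanishes at both ends, so its magnitude never exceeds $\frac12\mu_{\rm s}gT$. In a rest state the total center of mass lies on the vertical through the GC, and the last claim follows. ∎

## 4 A Rolling Ball That Attains the Lower Bounds

**Theorem 4.1.** *Suppose that the shell has $\boldsymbol\zeta_0=\mathbf 0$ and $d_1=d_2$. It can be fitted with eighteen point masses of arbitrarily small total mass, on circular rails parameterized by angle, so that the following holds. From a fixed rest state, every displacement of sufficiently large length $D$ is realized by maneuvers of each of these kinds:*

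1. *$|\ddot{\boldsymbol\theta}|\lesssim1$ and $T\lesssim\sqrt{\log D}$;*
2. *$|\dot{\boldsymbol\theta}|+|\ddot{\boldsymbol\theta}|\lesssim1$, $N\ge Mg/2$, and $T\lesssim\log D$;*
3. *for any given $\mu_{\rm s}>0$, condition (2.4) holds, $N=Mg$, $|\ddot{\boldsymbol\theta}|\lesssim1$, and $T\lesssim\sqrt D$, with constants depending on $\mu_{\rm s}$.*

*Consequently, over maneuvers with this initial state and displacement,*

$$
\inf J\asymp\sqrt{\log D},\qquad \inf J_{\rm acc}\asymp\log D,\qquad \inf_{(2.4)\text{ holds}}J\asymp\sqrt D .
$$

The proof occupies Subsections 4.1–4.4.

### 4.1 Rails and Reduced Equations of Motion

**Rails.** Take $r=1$. Nine masses form three *triples*. For $a=1,2,3$ and $j=0,1,2$, the $j$th mass of triple $a$ moves on the circle

$$
\left(\tfrac12+\tfrac14\cos\theta\right)\left(\cos\tfrac{2\pi(a+3j)}9\,\mathbf E_1+\sin\tfrac{2\pi(a+3j)}9\,\mathbf E_2\right)+\tfrac14\sin\theta\,\mathbf E_3 .
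$$

The three masses of triple $a$ are equal, and in the motions constructed below they have a common angle $\Theta_a$. The total masses of the triples are

$$
\mu_1=\mu-\tfrac\varepsilon2(1-\kappa),\qquad \mu_2=\mu-\tfrac\varepsilon2(1+\kappa),\qquad \mu_3=\varepsilon .
$$

Here $\mu>0$ is arbitrary, while $\kappa\in[-3,3]$ and the small number $\varepsilon>0$ will be chosen in Lemma 4.2.

The other nine masses form three *rotors*. Rotor $j$ consists of three equal masses, kept equally spaced on one circle centered at the GC and perpendicular to $\mathbf E_j$. The three radii are distinct numbers in $(\frac34,1)$, so the twelve circles are pairwise disjoint. The rotor masses are chosen so that each rotor has the same axial moment $\iota>0$.

The total moving mass tends to zero with $\mu$ and $\iota$, and it does not depend on $\varepsilon$ or $\kappa$. Fix $\mu$ and $\iota$, and choose the unit of mass so that $M=1$.

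**Mass distribution.** By threefold symmetry,

$$
\mathbf c=b\,\Lambda\mathbf E_3,\qquad \mathbb I_G=\operatorname{diag}(A,A,C),
$$

where $A$, $b$, and $C$ are smooth periodic functions of the $\Theta_a$ alone, and

$$
b=\tfrac14\sum_{a}\mu_a\sin\Theta_a,\qquad C=d_3+2\iota+\sum_a\mu_a\left(\tfrac12+\tfrac14\cos\Theta_a\right)^2 .\tag{4.1}
$$

The triples contribute nothing to $\mathbf h$. Its $j$th component is $\iota$ times the angular speed of rotor $j$, so $\mathbf h(t)$ may be prescribed freely. The rotor angles do not enter the dynamics.

**Reduced equations.** Suppose that only the third rotor turns, so that $\mathbf h=h\mathbf E_3$. Let $\psi,\vartheta,\varphi$ be the Euler angles of precession, tilt, and spin. Thus

$$
\mathbf f_1=(\cos\psi,\sin\psi,0),\qquad \mathbf f_2=\mathbf e_3\times\mathbf f_1,\qquad \Lambda\mathbf E_3=\sin\vartheta\,\mathbf f_1+\cos\vartheta\,\mathbf e_3 .
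$$

Put

$$
x=b\sin\vartheta,\quad y=b\cos\vartheta,\quad w=\dot\psi,\quad u=\dot\varphi\sin\vartheta,\quad \ell=C(\dot\varphi+w\cos\vartheta)+h .\tag{4.2}
$$

Then $\mathbf v=\dot\vartheta\,\mathbf f_1-u\,\mathbf f_2$ and $N=g+\ddot y$. By Appendix A.3, the components of $\mathbf K$ in the frame $(\mathbf f_1,\mathbf f_2,\mathbf e_3)$ are

$$
\begin{aligned}
K_1&=\ell\sin\vartheta+(1+y)u-(A\sin\vartheta\cos\vartheta+x)w,\\
K_2&=(1+A+y)\dot\vartheta+\dot x,\\
K_3&=\ell\cos\vartheta-xu+Aw\sin^2\vartheta,
\end{aligned}\tag{4.3}
$$

and (2.3) is equivalent to

$$
\dot K_1=\dot yu+wK_2,\qquad wK_1=\dot y\dot\vartheta+gx-\dot K_2,\qquad \dot K_3=-\dot xu-xw\dot\vartheta .\tag{4.4}
$$

### 4.2 A Cycle That Multiplies the Speed

Let $(\Theta_1,\Theta_2,\Theta_3)=(\tau,-\tau,2\tau)$, and let a prime now denote $\mathrm d/\mathrm d\tau$. By (4.1),

$$
b=\tfrac\varepsilon4(\kappa+2\cos\tau)\sin\tau,\qquad C=C_0+O(\varepsilon),\qquad C_0\equiv d_3+2\iota+2\mu\left(\tfrac12+\tfrac14\cos\tau\right)^2,
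$$

and also $C'=C_0'+O(\varepsilon)$.

The middle equation of (4.4) suggests that $w$ is small at high speed. If $w=h=0$ and $u=U(\tau)$, the other two equations reduce to

$$
\vartheta'=\frac{C'\sin\vartheta\,(\cos\vartheta+b)}{C(1+C+y)},\qquad \frac{U'}U=-\frac{C'}{1+C+y},\tag{4.5}
$$

as computed in Appendix A.3. The effect of a change in $C$ on the speed thus depends on the height $y$ of the center of mass. The next lemma obtains a net gain in speed while returning the tilt to its initial value. Subsection 4.3 then accounts exactly for the omitted terms.

**Lemma 4.2.** *For every sufficiently small $\varepsilon>0$ there are $\kappa\in(-3,3)$, $\sigma>0$, and a solution of (4.5) on $\mathbb R$ such that*

$$
\vartheta(\tau+2\pi)=\vartheta(\tau),\qquad U(0)=1,\qquad U(\tau+2\pi)=e^{2\pi\sigma}U(\tau).
$$

*Moreover, $0<\vartheta<\pi/2$, $\cos\vartheta+b>0$, and $|y|\le\frac12$.*

*Proof.* Introduce $Z$ by $\tan\vartheta=e^ZC/(1+C)$, with $0<\vartheta<\pi/2$. Then (4.5) becomes

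$$
Z'=\frac{bC'(C+\sin^2\vartheta)}{C(1+C)(1+C+y)\cos\vartheta},\qquad
\big[\log\big((1+C)U\big)\big]'=\frac{bC'\cos\vartheta}{(1+C)(1+C+y)} .\tag{4.6}
$$

Take $Z(0)=0$ and $U(0)=1$. The right-hand sides are $O(\varepsilon)$ for $|Z|\le1$, uniformly in $\kappa\in[-3,3]$. Hence the solution exists on $[0,2\pi]$ and satisfies $\vartheta=\vartheta_0+O(\varepsilon)$, where $\tan\vartheta_0=C_0/(1+C_0)$. This gives the stated inequalities for small $\varepsilon$.

Define

$$
\rho=-\frac{C_0'\sin\tau\cos\vartheta_0}{4(1+C_0)^2},\qquad
G=\frac{C_0+\sin^2\vartheta_0}{C_0\cos^2\vartheta_0}=\frac{1+2C_0}{1+C_0}.
$$

Since $C_0'=-\mu(\frac12+\frac14\cos\tau)\sin\tau$, the weight $\rho$ is positive except where $\sin\tau=0$. Also, $G$ is a positive, strictly increasing function of $\cos\tau$. Integrating (4.6) gives

$$
Z(2\pi)=-\varepsilon\int_0^{2\pi}(\kappa+2\cos\tau)\,G\rho\,\mathrm d\tau+O(\varepsilon^2),\tag{4.7}
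$$

$$
\log U(2\pi)=-\varepsilon\int_0^{2\pi}(\kappa+2\cos\tau)\,\rho\,\mathrm d\tau+O(\varepsilon^2).\tag{4.8}
$$

The integral in (4.7) is affine and strictly increasing in $\kappa$, with its zero at some $\kappa_0\in(-2,2)$. For small $\varepsilon$, the intermediate value theorem gives $\kappa=\kappa_0+O(\varepsilon)$ with $Z(2\pi)=0$. For this $\kappa$, the tilt $\vartheta$ is periodic, and so is $U'/U$.

Let $G_*>0$ be the value of $G$ at $\cos\tau=-\kappa_0/2$. The factors $\kappa_0+2\cos\tau$ and $G-G_*$ have the same sign. By the definition of $\kappa_0$,

$$
-G_*\int_0^{2\pi}(\kappa_0+2\cos\tau)\rho\,\mathrm d\tau=\int_0^{2\pi}(\kappa_0+2\cos\tau)(G-G_*)\rho\,\mathrm d\tau>0 .
$$

It follows from (4.8) that $\log U(2\pi)>0$ for small $\varepsilon$. ∎

Fix such $\varepsilon$ and $\kappa$, with $\varepsilon$ small enough that $\mu_1,\mu_2>0$. The design of the ball is now complete, and $U\asymp e^{\sigma\tau}$.

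### 4.3 Exact Accelerating Motions

A *clock with $k$ cycles*, where $k$ is a positive integer, is a smooth nondecreasing function $\tau$ on an interval $[0,T_k]$ such that

- $\tau=0$ near $t=0$ and $\tau=2\pi k$ near $t=T_k$;
- $|\ddot\tau|\le1$ and $|\tau^{(3)}|\le1$.

Integrating $\frac{\mathrm d}{\mathrm dt}\dot\tau^2\le2\dot\tau$ shows that every clock satisfies $\dot\tau^2\le2\tau$.

The next lemma shows that a bounded motion of the third rotor suffices to follow the cycle exactly, although the shell's speed grows exponentially in $\tau$.

**Lemma 4.3.** *There is $\lambda_*>0$ such that, for every clock, (4.2)–(4.4) have a smooth solution with $(\Theta_1,\Theta_2,\Theta_3)=(\tau,-\tau,2\tau)$, with tilt $\vartheta(\tau(t))$, and with*

$$
|h|+|\dot h|\lesssim1,\qquad |\mathbf v|\lesssim e^{\sigma\tau},\qquad u(T_k)=\lambda_*e^{2\pi\sigma k}.
$$

*Near both endpoints $w=0$. The constants do not depend on the clock.*

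*Proof.* The functions $A,C,x,y,\vartheta$ are known periodic functions of $\tau$. Thus $K_2=\dot\tau F(\tau)$, where $F=(1+A+y)\vartheta'+x'$. The middle equation of (4.4) reads

$$
w=R/K_1,\qquad R\equiv gx+(y'\vartheta'-F')\dot\tau^2-F\ddot\tau .\tag{4.9}
$$

The clock bounds give $|R|\lesssim1+\tau$ and $|\dot R|\lesssim(1+\tau)^{3/2}$. Near the endpoints $R=0$, because $\tau$ is constant and $b=0$ there.

The other two equations are solved by variation of constants. Put

$$
\mathbf X_1=U\begin{bmatrix}1+C+y\\ C\cot\vartheta-x\end{bmatrix},\qquad \mathbf X_2=\begin{bmatrix}1+y\\-x\end{bmatrix}.
$$

By Appendix A.3, (4.5) says that $\mathbf X_1'=U\mathbf X_2'$. The periodic vectors $\mathbf X_1/U$ and $\mathbf X_2$ have determinant $-C(\cos\vartheta+b)/\sin\vartheta\ne0$. New unknowns $\lambda,q$ may therefore be defined by

$$
(K_1,K_3)^{\mathsf T}=\lambda\mathbf X_1+q\mathbf X_2 .
$$

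Below, $a_1,\dots,a_5$ denote smooth $2\pi$-periodic functions of $\tau$ that do not depend on the clock. The first and third equations of (4.3) are linear in $(\ell,u)$ with determinant $-(\cos\vartheta+b)\neq0$. Solving them and using (4.2) gives

$$
\ell=\frac{\lambda CU}{\sin\vartheta}+a_1w,\qquad u=\lambda U+q+a_2w,\qquad h=-\frac{Cq}{\sin\vartheta}+a_3w .\tag{4.10}
$$

The exponentially large terms have cancelled from $h$. The first and third equations of (4.4) become

$$
\dot\lambda\mathbf X_1+\dot q\mathbf X_2=\dot\tau w\left(a_2\mathbf X_2'+(F,-x\vartheta')^{\mathsf T}\right),
$$

or equivalently

$$
\dot\lambda=\dot\tau\,w\,a_4/U,\qquad \dot q=\dot\tau\,w\,a_5 .\tag{4.11}
$$

Equations (4.9) and (4.11) form a smooth system for $(\lambda,q)$ wherever $K_1>0$. Any solution gives a solution of (4.2)–(4.4), by (4.10) and integration of $\dot\psi=w$ and $\dot\varphi=u/\sin\vartheta$.

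Solve this system backward from $\lambda(T_k)=\lambda_*$ and $q(T_k)=0$. Until $\lambda_*$ is fixed, the implied constants are independent of it. Suppose that $|\lambda-\lambda_*|+|q|\le1$ on $[t,T_k]$. For large $\lambda_*$, on this interval

$$
K_1=\lambda(1+C+y)U+q(1+y)\asymp\lambda_*e^{\sigma\tau},\qquad |w|\lesssim\lambda_*^{-1}(1+\tau)e^{-\sigma\tau}.
$$

Both right-hand sides in (4.11) contain the factor $\dot\tau\ge0$. Hence, at time $t$,

$$
|\lambda-\lambda_*|+|q|\lesssim\lambda_*^{-1}\int_{\tau(t)}^\infty(1+s)e^{-\sigma s}\,\mathrm ds\lesssim\lambda_*^{-1}(1+\tau)e^{-\sigma\tau}.
$$

Fix $\lambda_*$, independently of the clock, so large that this estimate gives $|\lambda-\lambda_*|+|q|\le\frac12$. By continuation, the solution exists and obeys these estimates on all of $[0,T_k]$.

By (4.10), $|u|\lesssim e^{\sigma\tau}$ and $u(T_k)=\lambda_*e^{2\pi\sigma k}$. Since $|\dot\vartheta|\lesssim\sqrt\tau$, the bound on $\mathbf v$ follows. The first equation of (4.4) gives $|\dot K_1|\lesssim\dot\tau K_1$, so

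$$
|\dot w|\le\frac{|\dot R|+|w||\dot K_1|}{K_1}\lesssim(1+\tau)^{3/2}e^{-\sigma\tau}.
$$

The quantities $q$, $\dot q$, $\dot\tau q$, $w$, and $\dot\tau w$ obey the same bound. By (4.10), so do $h$ and $\dot h$. ∎

### 4.4 Starting, Stopping, and Reaching the Destination

**Initial and final conditions.** Call a state *parked* if $\Theta_a=\dot\Theta_a=0$ for all $a$. The shell and the rotors may be turning. In a parked state, $\mathbf c=\dot{\mathbf c}=\mathbf 0$. The initial state in Theorem 4.1 is any parked state with $\boldsymbol\Omega=\mathbf h=\mathbf 0$.

**Lemma 4.4.** *Let two parked states have the same position $\boldsymbol z$ and satisfy $|\boldsymbol\Omega|+|\mathbf h|\le B$. The first can be steered to the second, up to the rotor angles, with $N=g$ throughout. The duration, $|\dot{\boldsymbol\theta}|$, and $|\ddot{\boldsymbol\theta}|$ are bounded in terms of $B$ alone.*

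*Proof.* Any $C^1$, piecewise smooth functions $\Lambda(t)$ and $\Theta_a(t)$ that match the initial state can be realized. Indeed, rolling determines $\mathbf v$, integration of (2.3) determines $\mathbf K$, and (2.2) determines $\mathbf h$. It therefore suffices to reach the required values of $\boldsymbol z,\Lambda,\boldsymbol\Omega$, and $\mathbf K$.

While the triples are parked, $\mathbf K$ is constant and $N=g$. Bring $\boldsymbol\Omega$ linearly to zero in unit time, and do the same backward from the final state. It remains to join two states with $\boldsymbol\Omega=\mathbf 0$, bounded momenta, and bounded separation.

Any orientation can be reached by a spin about the vertical, a straight roll, and another spin. A full turn about a horizontal axis preserves the orientation and translates the ball by $2\pi$ in any chosen direction. Sums of $j\ge2$ such translations fill the disk of radius $2\pi j$. Thus the position and orientation can be adjusted in boundedly many steps without changing $\mathbf K$.

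To change $\mathbf K$, orient the ball so that $\Lambda\mathbf E_3=\mathbf f_1$ is any chosen horizontal direction. Move $\Theta_3$ from $0$ to $\pi/2$ and back along a fixed smooth profile that is constant near its ends. Then $b(t)\ge0$ and $b\not\equiv0$. At the same time, rotate the shell about $\mathbf f_1$ with angular speed $-\xi\dot b$, where $\xi$ is a real constant. Here $\mathbf c=b\mathbf f_1$ is horizontal, so $N=g$. Since $\mathbf v=\xi\dot b\,\mathbf f_2$, equation (2.3) gives

$$
\Delta\mathbf K=g\left(\int b\,\mathrm dt\right)\mathbf f_2+\xi\left(\int\dot b^2\,\mathrm dt\right)\mathbf e_3 .
$$

The horizontal part has fixed positive length and arbitrary direction, and the vertical part is arbitrary. Boundedly many such steps with bounded $\xi$ produce the required momentum. The position and orientation are corrected afterward.

All the prescribed motions have bounded velocities and accelerations. By (2.2) and (2.3), $\mathbf h$ and $\dot{\mathbf h}$ are bounded too. ∎

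**Proof of Theorem 4.1.** Let $\tau(t)=2\pi k\,\chi(t/T_k)$, where

$$
T_k=L\sqrt k\quad\text{for part 1},\qquad T_k=Lk\quad\text{for part 2}.
$$

For a sufficiently large constant $L\ge1$, this is a clock for every $k\ge1$. Concatenate the following three motions.

- *Acceleration.* Follow the solution of Lemma 4.3.
- *Coasting.* Hold $\tau=2\pi k$ for a time $s\ge0$. Equations (4.4) hold with $w=0$ and all reduced variables constant. The ball rolls in a straight line with speed $u_k=\lambda_*e^{2\pi\sigma k}$.
- *Deceleration.* Run the functions $\tau,\vartheta,u,w,\ell,h$ of the first motion in reverse time, without changing their signs. This preserves $K_1$ and $K_3$ and reverses the sign of $K_2$, so (4.4) still holds. Recover $\psi,\varphi$, and $\boldsymbol z$ by integration.

The combined motion begins and ends in parked states whose $\boldsymbol\Omega$ and $\mathbf h$ are bounded independently of $k$ and $s$.

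Let $\boldsymbol d_k$ be the sum of the displacements during acceleration and deceleration. It does not depend on $s$, because $\psi$ is constant while coasting and $\mathbf v$ does not involve $\varphi$. By Lemma 4.3, there is a constant $c_2\ge1$ such that

$$
|\boldsymbol d_k|\le D_k\equiv c_2T_ke^{2\pi\sigma k}.
$$

Given $D\ge D_1$, choose $k$ with $D_k\le D<D_{k+1}$. Then $k\lesssim\log D$. The total displacement has length at most $D$ when $s=0$ and at least $D$ when $s=2D/u_k$. It therefore has length exactly $D$ for some

$$
s\le 2D_{k+1}/u_k\lesssim T_k .
$$

Rotate the whole motion about the vertical so that the displacement has the required direction. Lemma 4.4 joins the initial rest state to the beginning of this motion, and its end to a parked rest state, with no further net displacement.

The resulting maneuver has $T\lesssim T_k$. Its controls are bounded, since in the three motions above they equal $\pm\ddot\tau$, $2\ddot\tau$, $\dot h/\iota$, or $0$. This proves part 1.

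For part 2, $|\dot\tau|\lesssim L^{-1}$ and $|\ddot\tau|\lesssim L^{-2}$, with constants independent of $L$. Thus $\dot{\boldsymbol\theta}$ is bounded as well, and

$$
|N-g|=|y''\dot\tau^2+y'\ddot\tau|\lesssim L^{-2}.
$$

Hence $N\ge g/2$ when $L$ is large.

For part 3, keep the triples parked, so that $\mathbf K=\mathbf 0$ and $N=g$. Use the rotors to roll straight to the destination, covering the distance $D\chi(t/T)$ by time $t$, where $T=L\sqrt D$. The rotation axis is fixed in space and in the body, and (2.2) gives $\mathbf h=-(\mathbb I_G+\mathrm{Id})\boldsymbol\Omega$. Both $|\dot{\mathbf h}|$ and $f_{\rm s}=|\dot{\mathbf v}|$ are $O(L^{-2})$, so (2.4) holds for large $L$.

In all three parts $J\lesssim T$, and in part 2 also $J_{\rm acc}\lesssim T$. Theorem 3.2 supplies the matching lower bounds. ∎

### 4.5 Validity of the Optimal Maneuvers

**Corollary 4.5.** *For the ball and initial state of Theorem 4.1 and any displacement of sufficiently large length $D$, the minimum of $J$ is attained. If a minimizer satisfies (2.4), then*

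$$
\mu_{\rm s}\gtrsim D/\log D .
$$

*In particular, for each fixed $\mu_{\rm s}$, every minimizer violates (2.4) once $D$ is large enough.*

*Proof.* Along a minimizing sequence, (3.2) and (3.6) bound $T$, $\dot{\boldsymbol\theta}$, and $\boldsymbol\Omega$, and keep $T$ away from zero. The controls are bounded in $L^2$, and by (2.1) so is $\dot{\boldsymbol\Omega}$. After rescaling time to $[0,1]$, a subsequence has convergent durations, uniformly convergent states, and weakly convergent controls. The dynamics are affine in the control, so the limit is a maneuver. It is a minimizer by weak lower semicontinuity.

By Theorem 4.1, every minimizer has $T\le J/\delta\lesssim\sqrt{\log D}$. If it obeys (2.4), Theorem 3.2 gives $\mu_{\rm s}\ge2D/(gT^2)\gtrsim D/\log D$. ∎

**Remark 4.6 (On enforcing a positive normal force).** The condition $N>0$, singled out in [1], does not remove this behavior. By part 2 of Theorem 4.1, the infimum of $J$ under that condition is still $O(\log D)$. For fixed $\mu_{\rm s}$ and large $D$, every maneuver whose cost is within a fixed factor of this infimum violates (2.4). The same conclusion holds with $J_{\rm acc}$ in place of $J$.

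## 5 Summary and Future Work

For the time and control terms of the performance index in [1], the smallest possible growth of the optimal cost with distance is of order $\sqrt{\log D}$, and it occurs with light masses on circular rails. No disk achieves a growth exponent below $1/2$. Penalizing body frame accelerations changes the optimal order for the ball to $\log D$, so the two indexes discussed in [1] are not comparable over long distances.

These results are asymptotic, and no attempt has been made to estimate the distance at which the construction first outperforms steady acceleration. They also depend on the absence of the velocity penalty $\frac\beta2\int|\dot{\boldsymbol z}|^2\,\mathrm dt$ allowed in [1]. If $\beta>0$, the cost is at least $\delta T+\beta D^2/(2T)\ge\sqrt{2\beta\delta}\,D$.

Three questions remain open. Under the constraint $N>0$ alone, the best order of $J$ is only shown to lie between $\sqrt{\log D}$ and $\log D$. The number eighteen comes from the symmetry used in the proof, and fewer masses or generic rails may suffice. Finally, Theorem 3.1 determines the exponent for the disk but does not exclude a subpolynomial improvement over $\sqrt D$.

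## Appendix A Calculations for the Cost Estimates

### A.1 Rolling Disk

This subsection constructs the function $P$ in (3.3). Let $\langle\cdot\rangle$ denote the average over $\phi\in[0,2\pi]$. Seek

$$
P=\sum_{j=0}^k\eta^{1-j}P_j(\phi,\boldsymbol\theta,\boldsymbol\nu),\qquad P_0=\frac{\sqrt I}{\langle\sqrt I\rangle},
$$

where $P_j$ is periodic in $\phi$, is a homogeneous polynomial of degree $j$ in $\boldsymbol\nu$, and has zero average for $j\ge1$. None of the averages depends on $\boldsymbol\theta$, so each $\partial_{\boldsymbol\theta}\int_0^\phi P_j\,\mathrm d\phi$ is periodic in $\phi$. Expand

$$
\Phi\equiv H(\phi,P,\boldsymbol\theta,\boldsymbol\nu)+\boldsymbol\nu\cdot\partial_{\boldsymbol\theta}\int_0^\phi P\,\mathrm d\phi=\sum_{j=0}^{2k}\eta^{2-j}\Phi_j .
$$

Each $\Phi_j$ is periodic in $\phi$ and homogeneous of degree $j$ in $\boldsymbol\nu$. The coefficient $\Phi_0=\frac12\langle\sqrt I\rangle^{-2}$ is independent of $\phi$. For $1\le j\le k$,

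$$
\Phi_j=\frac{P_0P_j}{I}+Q_j,
$$

where $Q_j$ is determined by $P_0,\dots,P_{j-1}$. Define recursively

$$
P_j=\frac I{P_0}\left(\frac{\langle IQ_j/P_0\rangle}{\langle I/P_0\rangle}-Q_j\right).
$$

This function has the required form and zero average, and it makes $\Phi_j$ independent of $\phi$.

Since $I\ge d_2>0$ and the rails have bounded derivatives, all the polynomial coefficients and their derivatives are bounded. The first line of (3.3) follows from the form of $P$. The second follows from

$$
\mathcal R=\partial_\phi\Phi=\sum_{j=k+1}^{2k}\eta^{2-j}\partial_\phi\Phi_j .
$$

### A.2 Rolling Ball

**Momentum balance.** Put $\mathbf r_i=\Lambda\boldsymbol\zeta_i$. Formula (2.2) is the expansion of

$$
\mathbf K=\Lambda\mathbb I\boldsymbol\Omega+\sum_{i=0}^n m_i(r\mathbf e_3+\mathbf r_i)\times(\mathbf v+\dot{\mathbf r}_i).
$$

Differentiation gives

$$
\dot{\mathbf K}=\Lambda(\mathbb I\dot{\boldsymbol\Omega}+\boldsymbol\Omega\times\mathbb I\boldsymbol\Omega)+\sum_{i=0}^n m_i\Lambda\mathbf s_i\times(\dot{\mathbf v}+\ddot{\mathbf r}_i)+\dot{\mathbf c}\times\mathbf v .
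$$

The expression in braces in (2.1) equals $\Lambda^{-1}(\dot{\mathbf v}+\ddot{\mathbf r}_i+g\mathbf e_3)$. Hence the first equation of (2.1) is equivalent to (2.3).

**Energy balance.** Since $\dot{\mathbf s}_i=-r\boldsymbol\Omega\times\boldsymbol\Gamma+\dot{\boldsymbol\zeta}_i$,

$$
\dot E=\boldsymbol\Omega\cdot\mathbb I\dot{\boldsymbol\Omega}+\sum_{i=0}^n m_i(\boldsymbol\Omega\times\mathbf s_i)\cdot\left(\dot{\boldsymbol\Omega}\times\mathbf s_i+\boldsymbol\Omega\times(-r\boldsymbol\Omega\times\boldsymbol\Gamma+\dot{\boldsymbol\zeta}_i)\right).
$$

Subtracting the scalar product of the first equation of (2.1) with $\boldsymbol\Omega$ gives

$$
\dot E=-\sum_{i=0}^n m_i(\boldsymbol\Omega\times\mathbf s_i)\cdot\left(g\boldsymbol\Gamma+\boldsymbol\Omega\times(\boldsymbol\Omega\times\mathbf s_i)+\boldsymbol\Omega\times\dot{\boldsymbol\zeta}_i+\ddot{\boldsymbol\zeta}_i\right).
$$

The double cross product is orthogonal to $\boldsymbol\Omega\times\mathbf s_i$, which proves (3.5).

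### A.3 Axisymmetric Ball

**Reduced equations.** Recall that $r=M=1$. The spatial angular velocity is $w\mathbf e_3+\dot\vartheta\mathbf f_2+\dot\varphi\Lambda\mathbf E_3$. In the frame $(\mathbf f_1,\mathbf f_2,\mathbf e_3)$,

$$
\mathbf v=(\dot\vartheta,-u,0),\qquad \mathbf c=(x,0,y),\qquad \dot{\mathbf c}=(\dot x,xw,\dot y).
$$

The three terms of (2.2) are

$$
\begin{aligned}
\Lambda(\mathbb I_G\boldsymbol\Omega+h\mathbf E_3)&=(\ell\sin\vartheta-Aw\sin\vartheta\cos\vartheta,\ A\dot\vartheta,\ \ell\cos\vartheta+Aw\sin^2\vartheta),\\
\mathbf c\times\mathbf v&=(yu,\ y\dot\vartheta,\ -xu),\\
\mathbf e_3\times(\mathbf v+\dot{\mathbf c})&=(u-xw,\ \dot\vartheta+\dot x,\ 0).
\end{aligned}
$$

Their sum is (4.3). Since $\dot{\mathbf f}_1=w\mathbf f_2$ and $\dot{\mathbf f}_2=-w\mathbf f_1$, equation (2.3) reads

$$
(\dot K_1-wK_2,\ \dot K_2+wK_1,\ \dot K_3)=(\dot yu,\ \dot y\dot\vartheta+gx,\ -\dot xu-xw\dot\vartheta),
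$$

which is (4.4).

**Equations for the cycle.** If $w=h=0$ and $u=U$, then $\ell=CU/\sin\vartheta$, and $(K_1,K_3)^{\mathsf T}$ is the vector $\mathbf X_1$ of Subsection 4.3. The first and third equations of (4.4) become $\mathbf X_1'=U(y',-x')^{\mathsf T}=U\mathbf X_2'$, that is,

$$
(1+C+y)U'+C'U=0,\qquad (C\cot\vartheta-x)U'+(C\cot\vartheta)'U=0 .
$$

The first is the equation for $U$ in (4.5). Substituting it into the second gives

$$
\frac{C\vartheta'}{\sin^2\vartheta}=\frac{C'\left[(1+y)\cot\vartheta+x\right]}{1+C+y}.
$$

Since $(1+y)\cot\vartheta+x=(\cos\vartheta+b)/\sin\vartheta$, this is the equation for $\vartheta$ in (4.5).
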